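# A Single Lyapunov Function for Systems with a Deadzone in the Update Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Karafyllis and Krstic gave Lyapunov conditions under which a system with a deadzone-adapted gain has bounded solutions and is regulated to the deadzone, for bounded disturbances and parameters of any size (Theorem 8 in [1]). This note gives a short, self-contained proof of the full theorem. One explicit function is non-increasing along the solution. Its monotonicity gives global existence, the bounds on the state and the gain, and convergence to the deadzone. The other two estimates follow by direct integration. The proof needs no comparison lemma, no linearization of the dissipation rate, no threshold-crossing time and no Barbălat's Lemma. The dissipation rate may be any function of class $K_\infty$.

**Notation.** The following conventions are used below.

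∗ $\mathbb{R}_+=[0,+\infty)$, $s^+=\max(s,0)$, and $|\cdot|$ is the Euclidean norm.

∗ $K$ consists of the continuous, strictly increasing functions $\mathbb{R}_+\to\mathbb{R}_+$ that vanish at zero, and $K_\infty$ of the unbounded ones. A continuous $\sigma:\mathbb{R}_+\times\mathbb{R}_+\to\mathbb{R}_+$ belongs to $KL$ if each $\sigma(\cdot,t)$ is in $K$ and each $\sigma(s,\cdot)$ is non-increasing and tends to zero.

∗ $L^\infty(\mathbb{R}_+;D)$ is the set of measurable, essentially bounded functions with values in $D$, and $\|d\|_\infty$ is the essential supremum of $|d|$. Suprema and upper limits of inputs disregard null sets.

## 1) Introduction

In Deadzone-Adapted Disturbance Suppression (DADS) control, a gain increases as long as a Lyapunov function $V$ exceeds a chosen level $\varepsilon$. A larger gain weakens the effect of the disturbances. The analysis must show that the gain stays bounded and that $V$ approaches the interval $[0,\varepsilon]$. Theorem 8 in [1] establishes both facts and is the central result of those notes.

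Its proof in [1] has four stages:

i) a comparison lemma from [2] bounds $V$,

ii) on the resulting range of $V$, the dissipation rate is replaced by a linear function whose slope depends on the initial state and the inputs,

iii) two cases are distinguished, according to whether the gain crosses a threshold, and an exponential estimate is integrated from the crossing time,

iv) a uniform continuity argument and Barbălat's Lemma give convergence to the deadzone.

The earlier version in [3] treats linear dissipation rates only and already contains stage iii). In [4, 5], a separate lemma performs the linearization for general rates of class $K_\infty$. The recent paper [6] bounds the gain with Lemma 4.1 of the book [7] and then applies Barbălat's Lemma.

Here a single differentiation takes the place of these stages in the proof of boundedness and convergence. We add a suitable function of the gain to the squared distance of $V$ from the deadzone, and the disturbance term cancels. The idea comes from high-gain adaptive control, in particular from the $\lambda$-tracking analysis of Ilchmann and Ryan [8]. The notes at the end give the attributions in detail.

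## 2) Lyapunov Conditions for Systems with Deadzone

Let $\Gamma,\varepsilon>0$, and let $\Theta\subseteq\mathbb{R}^p$ and $D\subseteq\mathbb{R}^l$ be closed sets containing zero. We study

$$\dot\xi=f(\xi,z,\theta,d),\qquad \dot z=\Gamma\exp(-z)\big(V(\xi,z)-\varepsilon\big)^+ \tag{1}$$

with state $(\xi,z)\in\mathbb{R}^n\times\mathbb{R}$ and inputs $\theta\in\Theta$, $d\in D$. Here $V\in C^1(\mathbb{R}^n\times\mathbb{R};\mathbb{R}_+)$, and $f$ is locally Lipschitz with respect to $(\xi,z)$ in the usual sense for systems with inputs.

As in [1], this regularity provides the standard existence and continuation theorem (see Appendix C in [9]). For essentially bounded inputs, each initial state gives a unique, locally absolutely continuous solution on a maximal interval $[0,t_{\max})$, and $t_{\max}=+\infty$ if this solution is bounded. We use no other result beyond calculus.

**Theorem 1 (Theorem 8 in [1]):** *Assume the following.*

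**(i)** *The set $S_M=\{(\xi,z): |z|\le M,\ V(\xi,z)\le M\}$ is bounded for each $M>0$.*

**(ii)** *For some $\kappa,\lambda,\rho\in K_\infty$, $a>0$ and $b\ge0$, we have on $\mathbb{R}^n\times\mathbb{R}\times\Theta\times D$*

$$\frac{\partial V}{\partial\xi}f+\Gamma\exp(-z)\frac{\partial V}{\partial z}(V-\varepsilon)^+\le-\rho(V)+\chi\big(|d|,|\theta|,\exp(z)\big), \tag{2}$$

*where*

$$\chi(s_1,s_2,s_3)=a\,\frac{s_1^2+\big((s_2-b-\lambda(s_3))^+\big)^2}{1+\kappa(s_3)}.$$

*Then there are $B\in C^0(\mathbb{R}^n\times\mathbb{R}\times\mathbb{R}_+\times\mathbb{R}_+)$, $\gamma\in K_\infty$ and $\sigma\in KL$ with the following property. For all $(\xi_0,z_0)\in\mathbb{R}^n\times\mathbb{R}$, $d\in L^\infty(\mathbb{R}_+;D)$ and $\theta\in L^\infty(\mathbb{R}_+;\Theta)$, the solution of (1) starting at $(\xi_0,z_0)$ is defined on $\mathbb{R}_+$, the limit $z_\infty=\lim_{t\to+\infty}z(t)$ exists, and $v(t)=V(\xi(t),z(t))$ satisfies*

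$$\limsup_{t\to+\infty}v(t)\le\varepsilon, \tag{3}$$

$$\limsup_{t\to+\infty}v(t)\le\gamma\Big(\chi\Big(\limsup_{t\to+\infty}|d(t)|,\ \limsup_{t\to+\infty}|\theta(t)|,\ \exp(z_\infty)\Big)\Big). \tag{4}$$

*In addition, for every $t\ge0$,*

$$v(t)\le\sigma\big(V(\xi_0,z_0),t\big)+\gamma\big(\chi(\|d\|_\infty,\|\theta\|_\infty,\exp(z_0))\big), \tag{5}$$

$$|\xi(t)|\le B(\xi_0,z_0,\|d\|_\infty,\|\theta\|_\infty), \tag{6}$$

$$z_0\le z(t)\le z_\infty\le B(\xi_0,z_0,\|d\|_\infty,\|\theta\|_\infty). \tag{7}$$

*If $\rho(s)\ge cs$ on $\mathbb{R}_+$ for some $c>0$, one may take $\gamma(s)=s/c$ and $\sigma(s,t)=\exp(-ct)s$.*

**Remark:** Estimates (3)–(7) are estimates (79)–(83) in [1]. The statement there also assumes that $\rho(s)\ge cs$ near zero, that $f(0,z,\theta,0)=0$, and that $V(\xi,z)$ vanishes exactly when $\xi=0$. The proof below does not use these three assumptions.

**Proof:** Fix the initial state and the inputs. On $[0,t_{\max})$ put

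$$w=\exp(z),\qquad q=(v-\varepsilon)^+.$$

The function $v$ is locally absolutely continuous, and (1), (2) give

$$\dot w=\Gamma q\ge 0,\qquad \dot v\le-\rho(v)+\chi(|d|,|\theta|,w)\quad\text{a.e.} \tag{8}$$

*Step 1: Global existence and estimates (6), (7).* Let $r=\rho(\varepsilon)>0$ and $\mu=a(\|d\|_\infty^2+\|\theta\|_\infty^2)$, so that $\chi(|d|,|\theta|,w)\le\mu/(1+\kappa(w))$ a.e. Define

$$W=\frac{\Gamma}{2}q^2+rw-\int_0^w\frac{\mu\,ds}{1+\kappa(s)}. \tag{9}$$

This is a $C^1$ function of $(v,w)$. By (8), we have a.e.

$$\dot W=\Gamma q\left(\dot v+r-\frac{\mu}{1+\kappa(w)}\right)\le\Gamma q\big(\rho(\varepsilon)-\rho(v)\big)\le0,$$

because $q>0$ only when $v>\varepsilon$. Hence $W$ is non-increasing.

The integrand in (9) is at most $\mu$, and it is at most $r/2$ for $s\ge s^*:=\kappa^{-1}(2\mu/r)$. The integral is therefore at most $\mu s^*+rw/2$. It follows that on $[0,t_{\max})$

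$$\Gamma q^2+rw\le 2W+2\mu s^*\le E:=\Gamma V(\xi_0,z_0)^2+2r\exp(z_0)+2\mu s^*. \tag{10}$$

Thus $v\le\varepsilon+\sqrt{E/\Gamma}$ and $z_0\le z\le w\le E/r$. The solution stays in $S_M$, where

$$M=\varepsilon+\sqrt{E/\Gamma}+|z_0|+E/r.$$

By (i) it is bounded. So $t_{\max}=+\infty$, and the non-decreasing function $z$ has a limit $z_\infty\le M$.

For $s>0$ let $H(s)=\sup\{|\xi|:(\xi,z)\in S_s\}$, with $\sup\emptyset=0$. This function is finite and non-decreasing, and $M$ depends continuously on $(\xi_0,z_0,\|d\|_\infty,\|\theta\|_\infty)$. Hence

$$B=M+\int_M^{M+1}H(s)\,ds$$

is continuous in these variables. Since $B\ge M+H(M)$, estimates (6) and (7) hold.

*Step 2: Estimate (3).* The function $W$ is non-increasing and, by (10), bounded below, so it converges. Since $w$ also converges, (9) shows that $q$ converges. Its limit is zero, because $\dot w=\Gamma q$ and $w$ is bounded. This is (3).

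*Step 3: Estimate (5).* Let $m=\chi(\|d\|_\infty,\|\theta\|_\infty,\exp(z_0))$. The function $\chi$ is non-decreasing in its first two arguments and non-increasing in the third. So (8) gives $\dot v\le-\rho(v)+m$ a.e.

If $\rho(s)\ge cs$ on $\mathbb{R}_+$, then $\exp(ct)(v(t)-m/c)$ is non-increasing. This gives (5) with $\gamma(s)=s/c$ and $\sigma(s,t)=\exp(-ct)s$.

For general $\rho$, take $\gamma(s)=\rho^{-1}(2s)$ and consider the locally absolutely continuous function $y=(v-\gamma(m))^+$. Where $y>0$, we have $m<\rho(v)/2$, and so $\dot y=\dot v\le-\rho(y)/2$ a.e. Where $y=0$, the function $y$ is at its minimum, and so $\dot y=0$ a.e. Thus $\dot y\le-\rho(y)/2$ a.e. on $\mathbb{R}_+$. In particular $y$ is non-increasing, and integration yields

$$y(t)+\frac t2\,\rho(y(t))\le y(0)\le v(0).$$

Each term on the left is at most $v(0)$. Therefore $y(t)\le\sigma(v(0),t)$, where

$$\sigma(s,t)=\min\big(s,\ \rho^{-1}(2s/t)\big)\ \text{ for }t>0,\qquad\sigma(s,0)=s.$$

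This function is of class $KL$. Only its continuity at $t=0$ needs comment: it equals its first argument near each point $(s,0)$ with $s>0$, and $0\le\sigma(s,t)\le s$ settles the origin. Since $v\le y+\gamma(m)$, we obtain (5).

*Step 4: Estimate (4).* Apply (5) with any $T\ge0$ as the initial time and let $t\to+\infty$:

$$\limsup_{t\to+\infty}v(t)\le\gamma\Big(\chi\Big(\sup_{t\ge T}|d(t)|,\ \sup_{t\ge T}|\theta(t)|,\ w(T)\Big)\Big).$$

Letting $T\to+\infty$ gives (4), by continuity of $\gamma$ and $\chi$. ◁

**Discussion of Theorem 1:** The function (9) can be found by using the gain as the clock. While $v>\varepsilon$, dividing the two relations in (8) gives

$$\Gamma q\,\frac{dq}{dw}\le\frac{\mu}{1+\kappa(w)}-\rho(\varepsilon).$$

The variables are separated, and $W$ is a first integral of the corresponding equation. Inside the deadzone $q$ vanishes and $w$ is frozen, so $W$ is constant there. This is why entries into the deadzone and exits from it need not be tracked.

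Steps 1 and 2 use only the lower bound $\rho(v)\ge\rho(\varepsilon)$ for $v>\varepsilon$, so $\rho$ never has to be linearized. Step 2 needs no lower bound on $\dot v$ and no uniform continuity, because the convergence of $q$ is read off from (9).

**Example 1:** Let $V=\xi^2/2$, $\Theta=\{0\}$ and $D=\mathbb{R}$, and consider

$$\dot\xi=-\xi^3-\frac{1+\exp(z)}{4}\,\xi^3+\xi d,\qquad\dot z=\Gamma\exp(-z)\Big(\frac{\xi^2}{2}-\varepsilon\Big)^+.$$

Completing the square gives $\dot V\le-4V^2+d^2/(1+\exp(z))$. The assumptions of Theorem 1 hold with $\rho(s)=4s^2$, $\kappa(s)=\lambda(s)=s$, $a=1$ and $b=0$. For every bounded $d$, estimates (3) and (10) give

$$\limsup_{t\to+\infty}|\xi(t)|\le\sqrt{2\varepsilon},\qquad\exp(z(t))\le2\exp(z_0)+\frac{\Gamma\xi_0^4}{16\varepsilon^2}+\frac{\|d\|_\infty^4}{4\varepsilon^4}.$$

At $z=d=0$ we have $\dot V=-6V^2$. For this $V$, therefore, no $\rho$ satisfying (2) has the linear lower bound near zero required in [1]. ◁

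## Notes and comments

- Theorem 1 is due to Karafyllis and Krstic [1], and its version with a linear rate to Karafyllis, Krstic and Aslanidis [3]. The contribution of this note is the proof. DADS results for particular classes of plants that need no linear lower bound on $\rho$ already appear in [4, 5].

- Integration with respect to the adaptive gain goes back at least to Nussbaum [10] and to Willems and Byrnes [11]. Ilchmann and Ryan [8] combine it with the squared distance to a deadzone. The function (9) adapts their device to (1), where the gain attenuates the disturbance term in (2).

- The square of a positive part appears in the discussion of Theorem 9 in [1]. Example 11 in [1] uses $-\exp(z)$ to rederive (3) for one system, after boundedness has been obtained from Theorem 8. The averaging that makes $B$ continuous and the shift of the initial time in Step 4 follow [1]. Step 3 is an elementary form of the standard Lyapunov estimate for input-to-state stability [12].

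- The bound (10) is chosen for brevity and is not claimed to be sharper than existing bounds on the gain.

- The text of [7] was not consulted. The description of its Lemma 4.1 relies on [6].
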